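\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Fb}{\overline F}
\newcommand{\Dup}{\overline\Delta}
\newcommand{\Dlo}{\underline\Delta}
\newcommand{\WCFS}{\mathrm{WCFS}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}

\title{WCFS without light tails:\\ The heavy-traffic limit and the worst-case gap to the M/G/1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grosof, Harchol-Balter and Scheller-Wolf showed that work-conserving finite-skip (WCFS) queues have the mean response time of the M/G/1/FCFS, up to an additive constant. They assume bounded expected remaining size, which excludes heavy tails. We determine what holds without that assumption. Arrivals are Poisson, the front size $n$ and the minimum service rate $b$ are fixed, and policies restart when the system empties and do not see the sizes or classes of jobs behind the front.

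We prove that $(1-\rho)E[T]\to E[S^2]/(2E[S])$ for every job size distribution with finite mean, uniformly over these policies. For $E[S^2]<\infty$, $n\ge2$ and $b<1$, we then find exactly when the additive constant survives. One upper constant covers all policies if and only if $\int_0^\infty y\sqrt{P(S>y)}\,dy<\infty$. One lower constant covers all policies, including size-aware ones, if and only if $S$ is bounded. For power tails of every index $\alpha>2$, we find the exact order of the extreme gaps in both directions. The upper gap has phase transitions at $\alpha=5/2$ and $\alpha=4$.
\end{abstract}

\section{Introduction}

Suppose that a Poisson stream of jobs with Pareto sizes is sent to one of these systems:
\begin{itemize}
\item \textbf{Heterogeneous M/G/k:} The $k$ oldest jobs run on $k$ servers of unequal speeds.
\item \textbf{ServerFilling:} Each job needs several servers at once, and the scheduler packs the servers using only the oldest few jobs.
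\item \textbf{Front-LAS:} One server looks at the two oldest jobs and works on the one that has received less service.
\end{itemize}
Each system serves only its $n$ oldest jobs, for some fixed $n$, and runs at full capacity when it holds at least $n$ jobs. Grosof, Harchol-Balter and Scheller-Wolf \cite{wcfs} call such systems \emph{work-conserving finite-skip} (WCFS). They compare mean response time $E[T^\pi]$ at load $\rho$ with mean queueing time in the M/G/1 under First-Come-First-Served (FCFS), through the gap
\[
\Delta^\pi=E[T^\pi]-\frac{\rho}{1-\rho}\frac{E[S^2]}{2E[S]},
\]
where $S$ is the job size. They prove that $\Delta^\pi$ is bounded in $\rho$, and hence that $(1-\rho)E[T^\pi]\to E[S^2]/(2E[S])$.

Their theorem applies to none of the three systems above. It requires a uniform bound on the expected remaining size of a job, given its age and class. That forces an exponentially decaying tail, and if the scheduler knows job sizes it forces $S$ to be bounded. The assumption is central to the proof, since it keeps the work among the $n$ oldest jobs bounded in mean. Without it, a policy can hold a huge job aside for a long time and choose when to serve it. We therefore ask:
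\begin{quote}
\emph{How far from the M/G/1 can a WCFS model be when job sizes are arbitrary?}
\end{quote}

We answer this for the class $\WCFS(n,b)$ of Section~\ref{sec:model}. Here $b$ is the minimum service rate of a nonempty system. Policies restart when the system empties, and they may use the sizes of the $n$ oldest jobs but not of later ones. The class contains the models of \cite{wcfs}. Write $\Dup$ and $\Dlo$ for the supremum and infimum of $\Delta^\pi$ over the class, and $\eps=1-\rho$. First, the heavy-traffic limit needs no tail assumption.

\medskip\noindent\textbf{Theorem~\ref{thm:limit}.} \emph{If $E[S]<\infty$, then $(1-\rho)E[T^\pi]\to E[S^2]/(2E[S])\in(0,\infty]$ as $\rho\to1$, uniformly over $\pi\in\WCFS(n,b)$.}

\medskip
The additive constants do need assumptions, and we identify them exactly.

\medskip\noindent\textbf{Theorem~\ref{thm:additive}.} \emph{Let $E[S^2]<\infty$, $n\ge2$ and $b<1$. Then $\Dup$ is bounded above in $\rho$ if and only if $\int_0^\infty y\sqrt{P(S>y)}\,dy<\infty$, and $\Dlo$ is bounded below if and only if $S$ is bounded.}

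\medskip
So slightly more than four moments give the upper bound of \cite{wcfs}, with a different constant, and fewer than four do not. For power tails we find how fast the gaps grow.

\medskip\noindent\textbf{Theorem~\ref{thm:power}.} \emph{Let $P(S>y)=\Theta(y^{-\alpha})$ with $\alpha>2$, and let $n\ge2$ and $b<1$. As $\rho\to1$, $\Dlo=-\Theta(\eps^{-2/\alpha})$, and $\Dup$ has the following exact order.}
\[
\begin{array}{c|c|c|c|c}
2<\alpha<5/2&\alpha=5/2&5/2<\alpha<4&\alpha=4&\alpha>4\\ \hline
\rule{0pt}{3ex}\eps^{-(3-\alpha)}&\eps^{-1/2}\log(1/\eps)&\eps^{-(4-\alpha)/(2\alpha-2)}&\log(1/\eps)&1
\end{array}
\]

The order of $\Dlo$ is attained by Front-LAS, which uses only job ages. The policies that attain the order of $\Dup$ use job sizes, remember the current busy period, and are tuned to the load.

The paper contributes the following:
\begin{itemize}
\item A version of the WCFS class that allows size information and memory, with examples (Sections~\ref{sec:model} and~\ref{sec:examples}), and a comparison with earlier results (Section~\ref{sec:prior}).
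\item A bound on the capacity that a WCFS policy can waste before it empties, and from it the heavy-traffic limit and bounds on the gap (Section~\ref{sec:results}).
\item Policies with $n=2$ that match these bounds (Section~\ref{sec:tight}).
\end{itemize}

\section{The WCFS Class}\label{sec:model}

\subsection{WCFS policies}

Jobs arrive in a Poisson process of rate $\lambda$. Each has a size and possibly a class, and these pairs are i.i.d. The size $S$ is positive with finite mean, and $\Fb(y)=P(S>y)$. The load is $\rho=\lambda E[S]<1$. We vary $\rho$ through $\lambda$, keeping $S$ fixed.

Service is preempt-resume. At time $t$ there are $N(t)$ jobs present, served at total rate $B(t)\le1$. Following \cite{wcfs}, the oldest $\min(n,N(t))$ jobs form the \emph{front}, the others form the \emph{queue}, and the front is \emph{full} when $N(t)\ge n$.

\begin{definition}
For $n\ge1$ and $b\in(0,1]$, the class $\WCFS(n,b)$ consists of the policies with these properties.
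\begin{description}
\item[Finite skip:] Only jobs at the front are served.
\item[Work conserving:] $B(t)=1$ when the front is full.
\item[Non-idling:] $B(t)\ge b$ when $N(t)\ge1$.
\item[Information:] The policy restarts with each busy period. Within a busy period, its rates are measurable functions of the elapsed time, the arrival times so far, the sizes and classes of the jobs that have reached the front, and independent randomization.
\end{description}
\end{definition}

The first three properties are those of \cite{wcfs}. The fourth relaxes the requirement there that service depend only on the current ages and classes at the front. Policies may depend on $\rho$ and on the distribution of $S$. Note that $\WCFS(2,b)\subseteq\WCFS(n,b)$ for $n\ge2$.

\subsection{Work, Idleness, Response Time}

The work $W(t)=W_F(t)+W_Q(t)$ is the total remaining size, split between the front and the queue. The \emph{idleness} up to time $t$ is $I(t)=\int_0^t(1-B(u))\,du$.

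Job $j$ has size $S_j$, arrives at time $t_j^A$, and reaches the front at time $t_j^F$. Its response time is its queueing time $T_Q(j)=t_j^F-t_j^A$ plus its time $T_F(j)$ at the front. We write $E[T]$, $E[T_Q]$ and $E[T_F]$ for long-run averages over jobs. These exist because busy periods have finite mean (Lemma~\ref{lem:idle}). Finally,
\[
\Dup(\rho)=\sup_{\pi\in\WCFS(n,b)}\Delta^\pi,\qquad \Dlo(\rho)=\inf_{\pi\in\WCFS(n,b)}\Delta^\pi .
\]

\section{Examples of WCFS Models}\label{sec:examples}

\subsection{Multiserver models}

Four models are shown to be WCFS in \cite[Section 3]{wcfs}: the heterogeneous M/G/k, limited processor sharing, threshold parallelism under FCFS, and the multiserver-job model under ServerFilling. In the last, $k$ and all server requirements are powers of 2. Theorem~\ref{thm:limit} gives the heavy-traffic limit of all four, for every size distribution with finite mean.

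In the first three, a job that has started is served until completion at rate at least some $\beta>0$, namely the slowest server speed or $1/k$. Moreover, its start time does not depend on its own size. We call such models \emph{$\beta$-progressive}.

\subsection{Front-SRPT and Front-LAS}

These two policies have $n=2$ and work at rate 1 whenever a job is present. \emph{Front-SRPT} serves the front job with smaller remaining size, breaking ties by arrival order. \emph{Front-LAS} serves the front job with less attained service, sharing equally in a tie. Both tend to leave one large job at the front while other jobs pass it.

\section{Prior Work}\label{sec:prior}

\subsection{Finite-skip models}

The closest work is \cite{wcfs}. We take from it the framework, the split $T=T_Q+T_F$, the bound on $E[T_F]$, and the use of $W^2$ as a test function. Bounded expected remaining size implies an exponential tail (see \cite[Section EC.1]{hong}). Thus Theorems~\ref{thm:limit} and~\ref{thm:additive}(a) strictly extend the limit and the upper bound of \cite{wcfs}. Two parts of that paper are not superseded. Its constants are explicit and much smaller than ours, and its lower constant also covers unbounded $S$ when expected remaining sizes, given age and class, are bounded.

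Grosof, Hong, Harchol-Balter and Scheller-Wolf \cite{reset} obtain an additive-constant result for multiserver-job FCFS, which is finite-skip but not work conserving. They assume phase-type durations. We know of no earlier result for the whole WCFS class with heavy tails.

\subsection{M/G/k and Limited Processor Sharing}

Heavy-traffic limits for the homogeneous M/G/k under a finite second moment go back to K\"ollerstr\"om \cite{koll}. Brumelle \cite{brumelle} and Loulou \cite{loulou} compare multiserver queues with single-server queues, and Lemma~\ref{lem:lower} and Corollary~\ref{cor:prog} are in that tradition. Li and Goldberg \cite{ligoldberg} and Hong \cite{hong} prove $O(1/(1-\rho))$ queue length bounds uniformly in $k$, assuming $2+\delta$ moments and bounded expected remaining size, respectively. Zhang and Zwart \cite{zz} give steady-state heavy-traffic approximations for limited processor sharing. In all of these models a started job keeps receiving service. The difficulty in the WCFS class is that it need not.

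\subsection{Work decomposition and size-based scheduling}

The identity behind Lemma~\ref{lem:formula} is the work decomposition law of Scully, Grosof and Harchol-Balter \cite{gittins}; see also \cite[Lemma 3]{wcfs} and \cite{hongscully}. Heavy-traffic optimal size-based policies are known for multiserver jobs \cite{sfsrpt} and, with bounded durations and further conditions, for the generalized switch \cite{switch}. Those policies are not finite-skip.

The largest job in an M/G/1 busy period was studied by Boxma \cite{boxma}. Lemma~\ref{lem:passage} bounds the same quantity for a server that may idle, using a standard exponential martingale (cf.\ \cite{kellawhitt}).

\section{Theorems and Proofs}\label{sec:results}

\begin{theorem}[Heavy-traffic limit]\label{thm:limit}
Fix $n\ge1$, $b\in(0,1]$ and $S$ with $E[S]<\infty$. Then, uniformly over $\pi\in\WCFS(n,b)$,
\[
\lim_{\rho\to1}(1-\rho)E[T^\pi]=\frac{E[S^2]}{2E[S]}\in(0,\infty].
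\]
\end{theorem}

\begin{theorem}[Criteria for additive constants]\label{thm:additive}
Fix $n\ge2$, $b\in(0,1)$ and $S$ with $E[S^2]<\infty$.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{eq:crit}
\int_0^\infty y\sqrt{\Fb(y)}\,dy<\infty,
\end{equation}
then $\sup_{\rho<1}\Dup(\rho)<\infty$. Otherwise $\Dup(\rho)\to\infty$ as $\rho\to1$.
\item[(b)] If $S$ is bounded, then $\inf_{\rho<1}\Dlo(\rho)>-\infty$. Otherwise $\Dlo(\rho)\to-\infty$ as $\rho\to1$.
\end{enumerate}
The two boundedness statements also hold when $n=1$ or $b=1$.
\end{theorem}

\begin{theorem}[Power tails]\label{thm:power}
Fix $n\ge2$, $b\in(0,1)$ and $S$ with $\Fb(y)=\Theta(y^{-\alpha})$ as $y\to\infty$, where $\alpha>2$. As $\eps=1-\rho\to0$,
\[
\Dlo=-\Theta\big(\eps^{-2/\alpha}\big),\qquad
\Dup=\begin{cases}
\Theta\big(\eps^{-(3-\alpha)}\big)&2<\alpha<5/2,\\
\Theta\big(\eps^{-1/2}\log(1/\eps)\big)&\alpha=5/2,\\
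\Theta\big(\eps^{-(4-\alpha)/(2\alpha-2)}\big)&5/2<\alpha<4,\\
\Theta\big(\log(1/\eps)\big)&\alpha=4,\\
\Theta(1)&\alpha>4.
\end{cases}
\]
\end{theorem}

For three of the four models of \cite{wcfs}, both additive constants hold under \eqref{eq:crit}.

\begin{corollary}\label{cor:prog}
In a $\beta$-progressive WCFS model with $E[S^2]<\infty$, we have $\Delta^\pi\ge-(1/\beta-1)E[S^2]/(2E[S])$. If \eqref{eq:crit} holds, $|\Delta^\pi|$ is therefore bounded over all loads.
\end{corollary}

\subsection{Outline of the Proofs}

The proof in \cite{wcfs} bounds two quantities separately: the front work seen during idleness, and the front work seen by a job entering the front. For us both can diverge as $\rho\to1$, so we keep the cancellation between such terms. Lemma~\ref{lem:formula} expresses $\Delta^\pi$ through
\begin{equation}\label{eq:G}
G=E\int_0^\theta(1-B)W_F\,du-\eps\,E\int_0^\theta W_F\,du,
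\end{equation}
where $[0,\theta)$ is a busy period. Holding a job at the front raises $G$ during idleness, and lowers $G$ slowly all the time.

Lemma~\ref{lem:passage} shows that a period with little idleness is unlikely to bring a large job. Lemma~\ref{lem:idle} is the main step. It shows, by induction on the front size, that the idleness before the system empties is at most linear in the current work. Lemma~\ref{lem:dyadic} turns this into a bound on $G$, one size scale at a time, and Lemma~\ref{lem:witness} sharpens that bound for power tails.

Lemma~\ref{lem:idle} is uniform in $\rho$ under a condition slightly stronger than a second moment. For Theorem~\ref{thm:limit} we therefore bound $G$ by a separate stopping argument (Lemma~\ref{lem:upper}). The lower bounds are pathwise (Lemma~\ref{lem:lower}). The matching policies are in Section~\ref{sec:tight}.

\subsection{Conventions}

We rescale so that $E[S]=1$, which gives $\lambda=\rho$. Let $s_2=E[S^2]$. Unsubscripted $C$ and $c$ are positive constants that depend only on $S,n,b$ and may change from line to line. The filtration $(\cF_t)$ contains the randomization and all arrivals up to time $t$, with their sizes and classes.

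Let $A(s,t]$ be the work arriving in $(s,t]$. Let $A_z(s,t]$ be the same with each size replaced by $S_j\wedge z$, and let $V_z(t)$ be the work in an M/G/1 fed by these truncated sizes. Its spare capacity is $\eps_z=\eps+\rho E[(S-z)^+]$. By the Pollaczek--Khinchine formula \cite[Chapter VIII]{asmussen}, the stationary version $V_z$ satisfies
\begin{equation}\label{eq:PK}
P(V_z\in\cdot)=\eps_z\sum_{k\ge0}\Pi_z^{*k},\qquad
\Pi_z(dy)=\rho\Fb(y)\one\{0<y<z\}\,dy,\qquad
E[V_z]=\frac{\rho E[(S\wedge z)^2]}{2\eps_z}.
\end{equation}

A \emph{schedule} is a system with this Poisson input, finitely many initial jobs, and any progressively measurable service rates with $B\le1$. It need not be WCFS. A schedule viewed from a stopping time is again a schedule, and so is its restriction to the jobs arriving after that time. Statements about schedules are conditional on $\cF_0$.

\subsection{Lemma~\ref{lem:passage}: Idleness and large jobs}

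Let $c_0=1/(1-\exp(-E[e^{-S}]))\ge1$, and define the nonincreasing integrable function
\[
\phi(y)=\min\Big\{2c_0\sqrt{\Fb(y)},\ \Fb(y)/\eps\Big\}.
\]

\begin{lemma}\label{lem:passage}
For a schedule and a stopping time $\tau$, let $h=W(0)+E[I(\tau)]$, and let $M$ be the largest size arriving in $(0,\tau]$. Then for $t\ge1$ and $y>0$,
\[
E[\tau]\le h/\eps,\qquad E[\tau\wedge t]\le c_0h\sqrt t,\qquad P(M>y)\le h\phi(y).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $\tau$ is bounded. The first bound follows by taking expectations in $0\le W(\tau)=W(0)+A(0,\tau]-\tau+I(\tau)$.

Put $\gamma=t^{-1/2}\le1$ and $\psi=\gamma-\rho E[1-e^{-\gamma S}]$. Since $(x-1+e^{-x})/x^2$ is decreasing,
\[
\psi\ge E[\gamma S-1+e^{-\gamma S}]\ge\gamma^2E[S-1+e^{-S}]=E[e^{-S}]/t.
\]
The process $Z(u)=e^{-\gamma W(u)-\psi u}$ lies in $[0,1]$ and has drift $-\gamma(1-B)Z$. Hence
\[
E[e^{-\psi\tau}]\ge E[Z(\tau)]\ge e^{-\gamma W(0)}-\gamma E[I(\tau)]\ge1-\gamma h.
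\]
By concavity, $1-e^{-\psi\tau}\ge(\tau\wedge t)/(c_0t)$. This gives the second bound.

For the third, $P(M>y)\le\Fb(y)E[\tau]\le h\Fb(y)/\eps$. If $\Fb(y)>0$, the choice $t=1/\Fb(y)$ also gives
\[
P(M>y)\le P(\tau>t)+\Fb(y)E[\tau\wedge t]\le2\Fb(y)E[\tau\wedge t]\le2c_0h\sqrt{\Fb(y)}.\qedhere
\]
\end{proof}

\subsection{Lemma~\ref{lem:idle}: Idleness before emptying}

From now on, a busy period starts at time 0 with one job of size $S_0\sim S$, and ends at time $\theta$. Let $J=I(\theta)$, and let $\nu$ be the expected number of jobs in the busy period.

\begin{lemma}\label{lem:idle}
There is a constant $C_*\ge1$, depending only on $S,n,b,\rho$, such that for every $\pi\in\WCFS(n,b)$ and every stopping time $\sigma$,
\[
E[I(\theta)-I(\sigma)\mid\cF_\sigma]\le C_*(1+W(\sigma))\qquad\text{on }\{\sigma<\theta\}.
\]
If $\int_0^\infty\sqrt{\Fb(y)}\,dy<\infty$, then $C_*$ can be taken independent of $\rho$.
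\end{lemma}

\begin{proof}
While an old job is present, the newer jobs see a front with one slot fewer, except that they lose the service given to the old job. To use this inductively, we measure how far a schedule is from being WCFS. For $k\ge0$ let
\[
d_k=(1-B)\one\{N>k\}+(b-B)^+\one\{N\le k\},\qquad D_k(t)=\int_0^td_k\,du .
\]
Note that $d_k\ge(b-B)^+$ always. We claim that there are constants $K_k$ such that, for every schedule and every bounded stopping time $\tau$,
\begin{equation}\label{eq:ind}
E[I(\tau)]\le K_k\big(1+W(0)+E[D_k(\tau)]\big).
\end{equation}
A WCFS policy has $d_{n-1}=0$ during a busy period. The lemma then follows by starting at $\sigma$, stopping at $\theta\wedge(\sigma+t)$, and letting $t\to\infty$.

For $k=0$ we have $1-B\le d_0/b$, so $K_0=1/b$ works. Let $k\ge1$, and assume \eqref{eq:ind} for $k-1$ with $K_{k-1}\ge1/b$.

Divide time into stages $[\tau_i,\tau_{i+1})$, with $\tau_0=0$. Call the jobs present at $\tau_i$ \emph{old} during stage $i$. The stage ends at the first time when all of the following hold: some job has arrived after $\tau_i$, all old jobs have left, and $N\le k$. Define
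\[
\mathsf s=E\sum_i\one\{\tau_i<\tau\},\qquad
\mathsf w=E\sum_iW(\tau_i)\one\{\tau_i<\tau\},\qquad
\mathsf d=E[D_k(\tau)].
\]
These are finite, because each completed stage uses a new arrival, and each job is old in at most one stage. We derive three inequalities between them.

\emph{Idleness within a stage.} Suppose that an old job remains. Let the jobs that are not old have number $N'\le N-1$ and service rate $B'$, and let $d'_{k-1}$ be defined from $N'$ and $B'$. If $N'>k-1$, then $N>k$, so $d'_{k-1}=1-B'=d_k+(B-B')$. Otherwise $d'_{k-1}=(b-B')^+\le d_k+(B-B')$. The integral of $B-B'$ is at most $W(\tau_i)$. Apply the induction hypothesis to the jobs that are not old, which form an initially empty schedule. The expected idleness until the old jobs leave or $\tau$ occurs is then at most $K_{k-1}$ times the sum of $1+W(\tau_i)$ and the expected increase of $D_k$ over that period.

In the rest of the stage, either $N>k$ or the system is empty, so $1-B\le d_k/b$. Summing over stages,
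\begin{equation}\label{eq:one}
E[I(\tau)]\le K_{k-1}(\mathsf s+\mathsf w+\mathsf d).
\end{equation}

\emph{Work passed between stages.} Choose $y_0$ so that $\eta=\int_{y_0}^\infty\phi(y)\,dy$ satisfies $k\eta(1+K_{k-1})\le1/2$. Let $M_i$ be the largest size arriving in $(\tau_i,\tau_{i+1}\wedge\tau]$. On $\{\tau_{i+1}<\tau\}$ we have $W(\tau_{i+1})\le kM_i$. On $\{\tau_i<\tau\}$, Lemma~\ref{lem:passage} gives
\[
E[M_i\mid\cF_{\tau_i}]\le y_0+\eta\big(W(\tau_i)+E[I(\tau_{i+1}\wedge\tau)-I(\tau_i)\mid\cF_{\tau_i}]\big).
\]
Hence $\mathsf w\le W(0)+ky_0\mathsf s+k\eta(\mathsf w+E[I(\tau)])$. Substituting \eqref{eq:one} and rearranging,
\begin{equation}\label{eq:two}
\mathsf w\le2W(0)+(2ky_0+1)\mathsf s+\mathsf d.
\end{equation}

\emph{Number of stages.} Let $w_0=2(2ky_0+1)$ and $u_0=(w_0+1)/b$. Call stage $i$ \emph{quiet} if $W(\tau_i)\le w_0$ and no job arrives in $(\tau_i,\tau_i+u_0]$. Over a quiet stage, $D_k$ grows by at least $bu_0-w_0=1$. So at most $1+D_k(\tau)$ quiet stages start before $\tau$. A stage with $W(\tau_i)\le w_0$ is quiet with conditional probability at least $e^{-u_0}$. Therefore
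\begin{equation}\label{eq:three}
\mathsf s\le\mathsf w/w_0+e^{u_0}(1+\mathsf d).
\end{equation}

When \eqref{eq:two} is substituted into \eqref{eq:three}, the coefficient of $\mathsf s$ on the right is $1/2$. Thus $\mathsf s$, and then $\mathsf w$ and $E[I(\tau)]$, are at most a constant times $1+W(0)+\mathsf d$. This proves \eqref{eq:ind}.

The load enters the constants only through $y_0$. If $\sqrt{\Fb}$ is integrable, one $y_0$ works for all loads.
\end{proof}

In particular $E[J]\le2C_*$, so $E[\theta]<\infty$ by Lemma~\ref{lem:passage}. Wald's identity gives $\eps E[\theta]=1+E[J]$ and $\nu=1+\rho E[\theta]$, so
\begin{equation}\label{eq:nu}
\eps\nu=1+\rho E[J].
\end{equation}
Since $\Fb\le\phi$, Lemma~\ref{lem:passage} also gives
\begin{equation}\label{eq:max}
P(\text{the busy period contains a size above }y)\le\Fb(y)+(1+E[J])\phi(y)\le4C_*\phi(y).
\end{equation}

\subsection{Lemma~\ref{lem:dyadic}: Bounding $G$ scale by scale}

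Let $\cD=\{1,2,4,\dots\}$, $C_1=2n(1+2n)C_*$ and $\ell_y=2C_1y/\eps$. Call job $j$ a \emph{$y$-witness} if $S_j>y$ and the front is not full at some time in $[t_j^F,t_j^F+\ell_y]$. Let $p_y$ be the probability that the busy period contains a $y$-witness.

\begin{lemma}\label{lem:dyadic}
If $s_2<\infty$, then $E\int_0^\theta(1-B)W\,du<\infty$, and
\[
G\le nE[J]+C_1\sum_{y\in\cD}y^2p_y .
\]
\end{lemma}

\begin{proof}
Let $R(u)$ be the largest remaining size at the front. For $y\in\cD$, let $\sigma_y$ be the first time at which the front is not full and $y<R\le2y$. The infimum is attained when finite, because $N$ is right-continuous and $R$ is continuous and nonincreasing between arrivals and departures.

When $B<1$ the front is not full, so $W=W_F\le nR$. Hence
\[
\int_0^\theta(1-B)W\,du\le nJ+\sum_{y\in\cD}2ny\,\big(I(\theta)-I(\sigma_y)\big)\one\{\sigma_y<\theta\}.
\]
Since $W(\sigma_y)\le2ny$, Lemma~\ref{lem:idle} gives
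\begin{equation}\label{eq:gain}
E\int_0^\theta(1-B)W\,du\le nE[J]+C_1\sum_{y\in\cD}y^2P(\sigma_y<\theta).
\end{equation}
By \eqref{eq:max}, $P(\sigma_y<\theta)\le4C_*\Fb(y)/\eps$. The sum is therefore finite when $s_2<\infty$.

Suppose that $\sigma_y<\theta$ and the busy period has no $y$-witness. Then the job attaining $R(\sigma_y)$ has been at the front for longer than $\ell_y$, so $R>y$ for a time at least $\ell_y$. Since $W_F\ge R\ge\sum_{y\in\cD}\frac y2\one\{R>y\}$ and $\eps\ell_y\frac y2=C_1y^2$,
\[
\eps E\int_0^\theta W_F\,du\ge C_1\sum_{y\in\cD}y^2P(\sigma_y<\theta,\text{ no $y$-witness}).
\]
Subtract this from \eqref{eq:gain}.
\end{proof}

\subsection{Lemma~\ref{lem:formula}: $\Delta^\pi$ and $G$}

\begin{lemma}\label{lem:formula}
If $s_2<\infty$, then $E\int_0^\theta W\,du<\infty$ and
\[
\Delta^\pi=E[T_F]+\frac{s_2}2+\frac{G}{\eps\nu},\qquad 0\le E[T_F]\le\frac nb .
\]
\end{lemma}

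\begin{proof}
The drift of $W^2$ is $2(1-B)W-2\eps W+\rho s_2$. Dynkin's formula at $\theta\wedge t$ gives
\[
2\eps E\int_0^{\theta\wedge t}W\,du\le s_2\nu+2E\int_0^\theta(1-B)W\,du .
\]
By Lemma~\ref{lem:dyadic}, $E\int_0^\theta W\,du$ is finite.

Over a busy period, the continuous decrease of $W^2$ equals the sum of its jumps, including the initial jump $S_0^2$. In expectation this says $2E\int_0^\theta BW\,du=s_2\nu+2\rho E\int_0^\theta W\,du$. Since $B=1$ whenever $W_Q>0$, this rearranges to
\[
\eps E\int_0^\theta W_Q\,du=s_2\nu/2+G.
\]
Now $\int_0^\theta W_Q\,du=\sum_jS_jT_Q(j)$, summed over the busy period. By the information property, $S_j$ is independent of $T_Q(j)\one\{j\text{ is in the busy period}\}$. Thus $E\int_0^\theta W_Q\,du=\nu E[T_Q]$, by renewal--reward. So $E[T_Q]=s_2/(2\eps)+G/(\eps\nu)$, and subtracting $\rho s_2/(2\eps)$ gives the formula.

Finally, as in \cite{wcfs}, the number of jobs at the front is at most $nB/b$. Since $E\int_0^\theta B\,du=\nu$, we get $E[T_F]\le n/b$.
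\end{proof}

\subsection{Lemma~\ref{lem:upper}: Bounding $G$ with two moments}

\begin{lemma}\label{lem:upper}
If $s_2<\infty$, then $\limsup_{\rho\to1}\eps\Dup(\rho)\le0$.
\end{lemma}

\begin{proof}
For $z>0$ define
\[
g_z(v)=\int_0^v\min(1,x^2/z^2)\,dx\ge(v-z)^+,\qquad \chi(z)=\frac{s_2^2}{4\eps z^2}+2E[g_z(S)].
\]
View the WCFS system from any stopping time, relabelled as time 0. We first show that every stopping time $\tau$ satisfies
\begin{equation}\label{eq:stop}
E[I(\tau)]\le nz+(\eps+\chi(z))E[\tau].
\end{equation}
It suffices to treat bounded $\tau$. Let $L(u)=\sup_{v\le u}(v-A(0,v])$. Then $V(u)=A(0,u]-u+L(u)$ is the work in an initially empty M/G/1. At a time $v$ when the front is not full, all but $n-1$ of the jobs arriving in $(0,v]$ are complete. Idleness grows only at such times, so
\[
I(\tau)\le L(\tau)+(n-1)z+\sum_{j:\,0<t_j^A\le\tau}(S_j-z)^+ .
\]
The last sum has mean at most $E[g_z(S)]E[\tau]$. Also,
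\[
E[L(\tau)]=E[V(\tau)]+\eps E[\tau]\le z+E[g_z(V(\tau))]+\eps E[\tau].
\]
Because $g_z'(0)=0$, the drift of $g_z(V)$ in any state $v\ge0$ is
\[
-\eps g_z'(v)+\rho E\int_0^S\big(g_z'(v+x)-g_z'(v)\big)\,dx .
\]
For $v\ge z$ this is negative. For $v<z$ the integrand is at most $2vx/z^2+g_z'(x)$, so the drift is at most
\[
\frac{s_2v-\eps v^2}{z^2}+E[g_z(S)]\le\frac{s_2^2}{4\eps z^2}+E[g_z(S)].
\]
Dynkin's formula now proves \eqref{eq:stop}.

Assume $\rho\ge1/2$. Let $N_y$ count the front jobs with remaining size above $y$. Then $G=\int_0^\infty G_y\,dy$, where $G_y=E\int_0^\theta(1-B-\eps)N_y\,du$. We bound $G_y$ in two ways.

First, $G_y\le nE[J]\le2n\eps\nu$ by \eqref{eq:nu}.

Second, a job with $S_j>y$ is counted in $N_y$ during one interval, which starts at $t_j^F$ and ends at a stopping time. The expected number of these intervals is $\nu\Fb(y)$. Their expected total length is at most $nE[\theta]\le2n\nu$. Applying \eqref{eq:stop} to each interval gives, for every $z>0$,
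\[
G_y/\nu\le nz\Fb(y)+2n\chi(z).
\]

Fix $\omega\in(0,1)$, and put $m=\omega/\eps$ and $z_0=1/(\omega\eps)$. Use the first bound for $y\le m$. For $y>m$ use the second, with $z=\max(y,z_0)\le y/\omega^2$. For this choice of $z$,
\[
\int_0^\infty z^{-2}\,dy=2/z_0,\qquad \int_0^\infty\min(1,x^2/z^2)\,dy\le2x\min(1,x/z_0),
\]
so that $\int_0^\infty g_z(S)\,dy\le S^2\min(1,S/z_0)$. Therefore
\[
\frac G\nu\le2n\omega+\frac n{\omega^2}\int_m^\infty y\Fb(y)\,dy+ns_2^2\omega+4nE\big[S^2\min(1,S/z_0)\big].
\]
The right side does not depend on $\pi$, and tends to $n(2+s_2^2)\omega$ as $\eps\to0$. By Lemma~\ref{lem:formula}, $\eps\Delta^\pi\le C\eps+G/\nu$. Now let $\omega\to0$.
\end{proof}

\subsection{Lemma~\ref{lem:lower}: Bounding $E[T_Q]$ from below}

\begin{lemma}\label{lem:lower}
(a) If $s_2<\infty$, then for every $m>0$,
\[
\Dlo(\rho)\ge-(n-1)\Big(m+\frac{s_2}{2\eps^2}E[(S-m)^+]+\frac1\eps E[S(S-m)^+]\Big).
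\]
(b) If $s_2=\infty$, then $\eps\inf_\pi E[T^\pi]\to\infty$ as $\rho\to1$.
\end{lemma}

\begin{proof}
For any $s\le t_j^A$, all but at most $n-1$ of the jobs arriving in $[s,t_j^A)$ are served to completion within $[s,t_j^F]$. Both parts use this fact.

(a) Feed an M/G/1, with work $V$, from the same input. Let $M^*(t)$ be the largest size so far in its current busy period, or 0 if it is empty. Taking $s$ to be the start of that busy period gives
\[
T_Q(j)\ge V(t_j^A-)-(n-1)M^*(t_j^A-).
\]
Poisson arrivals see time averages (PASTA), and $E[V]=\rho s_2/(2\eps)$. So $\Delta^\pi\ge-(n-1)E[M^*]$, with $M^*$ stationary.

After a job of size $S$ arrives, the M/G/1 busy period lasts a further $(E[V]+S)/\eps$ in mean. By Little's law, the mean number of sizes above $y$ so far in the current busy period is $\rho E[(E[V]+S)\one\{S>y\}]/\eps$. Hence
\[
P(M^*>y)\le\frac{s_2}{2\eps^2}\Fb(y)+\frac1\eps E[S\one\{S>y\}].
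\]
Integrate this over $y>m$, and bound the probability by 1 for $y\le m$.

(b) Taking $s$ to be the start of a busy period of $V_z$ instead gives, for each $z>0$,
\begin{equation}\label{eq:trunc}
E[T_Q]\ge E\big[(V_z-(n-1)z)^+\big].
\end{equation}
By \eqref{eq:PK}, $V_z$ is a geometric sum. The number of its terms that exceed $z/2$ is at least $k$ with probability $r(z)^k$, where $r(z)=1-\eps_z/\eps_{z/2}$. With $2n$ such terms, $V_z\ge nz$. Thus $E[T_Q]\ge z\,r(z)^{2n}$.

Suppose that $\eps E[T_Q]\le K$ along a sequence of policies and loads with $\eps\to0$. Put $z_i=2^iK'/\eps$. Then $r(z_i)\le(2^{-i}K/K')^{1/(2n)}$. Fix $K'$, depending only on $K$ and $n$, so that $\sum_{i\ge1}r(z_i)\le1/2$. Since $\eps_z\to\eps$ as $z\to\infty$,
\[
\eps/\eps_{z_0}=\prod_{i\ge1}(1-r(z_i))\ge1/2 .
\]
Now \eqref{eq:PK} and \eqref{eq:trunc} give $K\ge\rho E[(S\wedge z_0)^2]/4-nK'$. The right side tends to infinity as $\eps\to0$, a contradiction.
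\end{proof}

\subsection{Lemma~\ref{lem:witness}: Bounding $p_y$ for power tails}

\begin{lemma}\label{lem:witness}
Let $\Fb(y)\le Cy^{-\alpha}$ with $\alpha>2$, and let $y_*=\eps^{-1/(\alpha-1)}$. For all small $\eps$ and $y_*\le y\le1/\eps$, we have $p_y\le C\Fb(y)\sqrt{y/\eps}$.
\end{lemma}

\begin{proof}
Here $C_*$ and $C_1$ do not depend on $\rho$. Write $\ell=\ell_y$ and $z=\sqrt\ell$. Then $\ell\ge1/\eps$ and $y_*\le y\le z\le C/\eps$. In particular $\eps_z\le\eps+Cz^{1-\alpha}\le C\eps$.

Let $j$ be a $y$-witness, and let $u\in[t_j^F,t_j^F+\ell]$ be a time when the front is not full. There are two cases.

Suppose $u\le t_j^A+4\ell$. Fewer than $n$ jobs are incomplete at time $u$, so $A_z(s,u]-(u-s)\le nz$ for every $s\le u$. That is, $V_z(u)\le nz$. Hence
\begin{equation}\label{eq:w1}
V_z(t_j^A-)\le nz+Y,\qquad Y=\sup_{v\le4\ell}\big(v-A_z(t_j^A,t_j^A+v]\big).
\end{equation}
The variable $Y$ is independent of $V_z(t_j^A-)$. By Doob's inequality, $E[Y]\le4\ell\eps_z+4\sqrt{\ell s_2}\le Cz$. The measure $\Pi_z$ is dominated by the fixed probability measure $\Fb(v)\,dv$, whose renewal function grows linearly. So \eqref{eq:PK} gives $P(V_z\le w)\le C\eps_z(1+w)$. By PASTA, \eqref{eq:w1} has stationary probability at most $C\eps z$.

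Suppose instead that $u>t_j^A+4\ell$. Jobs younger than $j$ are not served before $t_j^F$, so they receive at most $\ell$ service by time $u$. Fewer than $n$ of them are incomplete then. Hence
\begin{equation}\label{eq:w2}
A_z(t_j^A,t_j^A+4\ell]\le\ell+nz .
\end{equation}
For small $\eps$, the right side is at most $2\ell$, while the left side has mean at least $3\ell$ and variance at most $4\ell s_2$. By Chebyshev's inequality, \eqref{eq:w2} has probability at most $4s_2/\ell\le C\eps$.

Both events are independent of $S_j$. So the long-run fraction of jobs that are $y$-witnesses is at most $C\eps z\Fb(y)$. By renewal--reward, the expected number per busy period is at most $C\eps\nu z\Fb(y)$. Finally, $\eps\nu\le1+2C_*$ by \eqref{eq:nu}.
\end{proof}

\subsection{Combining the Lemmas}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
If $s_2=\infty$, apply Lemma~\ref{lem:lower}(b). Otherwise, Lemma~\ref{lem:lower}(a) with $m=\omega/\eps$ gives
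\[
\eps\Dlo\ge-(n-1)\Big(\omega+\Big(\frac{s_2}{2\omega}+1\Big)E[S^2\one\{S>\omega/\eps\}]\Big).
\]
Let $\eps\to0$ and then $\omega\to0$, to get $\liminf\eps\Dlo\ge0$. Lemma~\ref{lem:upper} gives $\limsup\eps\Dup\le0$.
\end{proof}

\begin{proof}[Proof of the bounds in Theorems~\ref{thm:additive} and~\ref{thm:power}]
Under \eqref{eq:crit}, or with a power tail of index $\alpha>2$, the function $\sqrt{\Fb}$ is integrable. So $C_*$ does not depend on $\rho$. Since $\eps\nu\ge1$, Lemmas~\ref{lem:dyadic} and~\ref{lem:formula} and \eqref{eq:max} give
\[
\Delta^\pi\le C+C\sum_{y\in\cD}y^2p_y,\qquad p_y\le C\min\Big\{\sqrt{\Fb(y)},\ \Fb(y)/\eps\Big\}.
\]
Under \eqref{eq:crit}, $\sum_{y\in\cD}y^2\sqrt{\Fb(y)}<\infty$. This bounds $\Dup$ at all loads, and covers $\alpha>4$.

For $2<\alpha\le4$, we use Lemma~\ref{lem:witness} in the middle range. With all sums over $\cD$,
\[
\Dup\le C\sum_{y\le y_*}y^{2-\alpha/2}+\frac C{\sqrt\eps}\sum_{y_*<y\le1/\eps}y^{5/2-\alpha}+\frac C\eps\sum_{y>1/\eps}y^{2-\alpha}.
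\]
The terms have order $\eps^{-(4-\alpha)/(2\alpha-2)}$ at $y_*$, and order $\eps^{-(3-\alpha)}$ at $1/\eps$. Each sum is geometric. The terms peak at $1/\eps$ when $\alpha<5/2$, and at $y_*$ when $5/2<\alpha<4$. When $\alpha=5/2$ the second sum has $O(\log(1/\eps))$ equal terms, and when $\alpha=4$ the first does. This gives the stated upper bounds.

For $\Dlo$, apply Lemma~\ref{lem:lower}(a). If $S$ is bounded, take $m=\sup S$. For power tails take $m=\eps^{-2/\alpha}$, so that $\eps^{-2}m^{1-\alpha}=m$ and $\eps^{-1}m^{2-\alpha}=\eps m^2\le m$.

The reverse inequalities are proved in Section~\ref{sec:tight}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prog}]
After it starts, job $j$ contributes at most $S_j^2/(2\beta)$ to $\int W_F\,du$. Before it starts, it contributes $S_j$ times a wait that is independent of $S_j$ and at most $T_F(j)$. So $G\ge-\eps\nu\,(s_2/(2\beta)+E[T_F])$. Apply Lemma~\ref{lem:formula} and Theorem~\ref{thm:additive}(a).
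\end{proof}

\section{Tightness: The Best and Worst WCFS Policies}\label{sec:tight}

In this section $s_2<\infty$, and every policy has front size 2.

\subsection{Lemma~\ref{lem:long}: Long busy periods}

Let $X(u)=S_0+A(0,u]-u$, and let $\theta_0$ be its first zero. Any policy has $W=X+I$ on $[0,\theta]$, so $\theta\ge\theta_0$. Set
\[
a=\frac1{2c_0(3+2s_2)},\qquad\delta=\frac{a^2}{16s_2}.
\]
Call $[t,t+\delta t]$ the \emph{window} at $t$. Define the independent events
\[
H_t=\big\{\theta_0>t,\ 2a\sqrt t\le X(t)\le\sqrt t/a\big\},\qquad
H_t'=\Big\{\sup_{u\le\delta t}|X(t+u)-X(t)|\le a\sqrt t\Big\}.
\]

\begin{lemma}\label{lem:long}
If $1\le t\le a^2/\eps^2$, then $a/(2\sqrt t)\le P(H_t)\le c_0/\sqrt t$ and $P(H_t')\ge3/4$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:passage}, applied to the M/G/1, gives $E[\theta_0\wedge t]\le c_0\sqrt t$. Hence $P(\theta_0>t)\le c_0/\sqrt t$. Let $Y=X(\theta_0\wedge t)$. By optional stopping,
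\[
E[Y]=1-\eps E[\theta_0\wedge t]\ge1-ac_0,\qquad E[Y^2]\le s_2(1+E[\theta_0\wedge t])\le2c_0s_2\sqrt t .
\]
Values $0<Y<2a\sqrt t$ contribute at most $2ac_0$ to $E[Y]$. Values $Y>\sqrt t/a$ contribute at most $2ac_0s_2$. Thus $E[Y\one_{H_t}]\ge1/2$, which gives the lower bound on $P(H_t)$.

Over the window, the drift of $X$ amounts to at most $\eps\delta t\le a\sqrt t/2$. By Kolmogorov's inequality, the centered increment ever exceeds $a\sqrt t/2$ in absolute value with probability at most $4\delta s_2/a^2=1/4$.
\end{proof}

\subsection{Lemma~\ref{lem:negative}: Negative gaps}

\begin{lemma}\label{lem:negative}
For all small $\eps$:
\begin{enumerate}
\item[(a)] Front-SRPT has $\Delta^\pi\le C-cm$ for every $m>0$ with $\Fb(m)\ge\eps$.
\item[(b)] If $\Fb(y)=\Theta(y^{-\alpha})$ with $\alpha>2$, Front-LAS has $\Delta^\pi\le C-c\,\eps^{-2/\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
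For both policies $J=0$ and $W=X$ on the busy period. So Lemma~\ref{lem:formula} gives $\Delta^\pi\le C-\eps E\int_0^\theta W_F\,du$. Take $t=a^2/\eps^2$. To prove $\Delta^\pi\le C-cm$, it suffices to find an event of probability at least $c/\sqrt t$ on which the busy period covers the window and $W_F\ge m$ throughout its last third.

A job's queueing time is at most the work it finds. For small $\eps$ we have $2\sqrt t/a\le\delta t/3$. So a job that arrives in the first third of the window, and finds work at most $2\sqrt t/a$, reaches the front by the start of the last third.

(a) A size above $m$ arrives in the first third with probability at least $1-e^{-\rho\eps\delta t/3}$, which tends to 1. Intersect this event with $H_t\cap H_t'$. The result has probability at least $P(H_t)/2$ for small $\eps$. On it, $a\sqrt t\le W\le2\sqrt t/a$ throughout the window. Also $m\le\sqrt{s_2/\eps}\le a\sqrt t$ for small $\eps$.

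The largest remaining size $R$ at the front exceeds $m$ when that job reaches the front. Under Front-SRPT, $R$ does not decrease while $N\ge2$, and $R=W\ge m$ when $N=1$. So $R\ge m$ for the rest of the window.

(b) Let $m=Kt^{1/\alpha}$, and call a job \emph{large} if its size exceeds $m$. By \eqref{eq:max}, we can fix $K$ so that the busy period contains a large job with probability at most $a/(4\sqrt t)$, and so that $t\Fb(m)\le1/4$. Consider three independent events.
\begin{itemize}
\item $H_t$ holds, and no large job has arrived by time $t$. This has probability at least $a/(4\sqrt t)$.
\item $H_t'$ holds for the input with large jobs deleted. This has probability at least $3/4-1/4$.
\item The window has exactly one large arrival, it is in the first third, and its size exceeds $2m$. This has probability $\frac13\rho\delta t\Fb(2m)e^{-\rho\delta t\Fb(m)}\ge c$.
\end{itemize}
On their intersection, the other jobs hold work at least $a\sqrt t$ throughout the window, so the large job is never alone. Front-LAS therefore serves it only while its attained service is at most that of a job of size at most $m$. Its remaining size stays above $m$. It found work at most $2\sqrt t/a$, so it is at the front during the last third.
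\end{proof}

If $S$ is unbounded, any fixed $m$ is allowed in part (a) for small $\eps$, so $\Dlo\to-\infty$. This completes Theorem~\ref{thm:additive}(b). Part (b) completes the claim about $\Dlo$ in Theorem~\ref{thm:power}.

\subsection{Lemma~\ref{lem:positive}: Positive gaps}

To make $G$ large, a policy should hold a large job when idleness is likely to come soon, and release it if idleness does not come. We do this at many scales, in disjoint time intervals.

Let $b<1$ and $\kappa=(1-b)/b$. Fix $\Lambda\ge4$ with $c_0(3/a+2\kappa)/\sqrt{\Lambda-2}\le1/2$, and let $t_i=\Lambda^i$. Choose a finite set $\cI$ of positive integers and levels $x_i$ such that
\begin{equation}\label{eq:admissible}
t_i\le a^2/\eps^2,\qquad 8\Lambda\eps t_i/\kappa\le x_i\le\sqrt{t_i}\qquad(i\in\cI).
\end{equation}
Let $q_i=P(x_i\le S\le\sqrt{t_i})$. Let $t_i+\xi_i$ be the first arrival time after $t_i$ of a job with size in $[x_i,\sqrt{t_i}]$, and let
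\[
\zeta_i=\delta t_i\wedge\inf\{u\ge0:|X(t_i+u)-X(t_i)|>a\sqrt{t_i}\}.
\]
That job is \emph{$i$-marked} if $H_{t_i}$ holds and $\xi_i\le\zeta_i$. A marked job arrives before $\theta_0$, so it belongs to the busy period. Its mark is determined by the arrival times and sizes of itself and older jobs, which the policy knows once the job is at the front.

The oldest job is \emph{parked} if, for some $i\in\cI$, it is $i$-marked, its remaining size is at most $x_i$, and the time is before $t_{i+1}$. The \emph{parking policy} is as follows.
\begin{itemize}
\item If the oldest job is not parked, serve it at rate 1.
\item If it is parked and not alone, serve the second-oldest job at rate 1.
\item If it is parked and alone, serve it at rate $b$.
\end{itemize}
This policy is in $\WCFS(2,b)$.

\begin{lemma}\label{lem:positive}
Let $\rho\ge1/2$, and let $\mu_i$ be the probability that there is an $i$-marked job. Then $\mu_i=\Theta\big(t_i^{-1/2}\min(1,t_iq_i)\big)$, with constants depending only on $S$. The parking policy has
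\[
\Delta^\pi\ge\frac\kappa8\cdot\frac{\sum_{i\in\cI}\mu_ix_i^2}{1+\kappa\sum_{i\in\cI}\mu_ix_i}-2s_2 .
\]
\end{lemma}

\begin{proof}
\emph{Marking.} We have $\mu_i=P(H_{t_i})r_i$, where $r_i=P(\xi_i\le\zeta_i)=\rho q_iE[\xi_i\wedge\zeta_i]$. By Lemma~\ref{lem:long},
\[
\delta t_i(3/4-r_i)\le E[\xi_i\wedge\zeta_i]\le\delta t_i .
\]
So $r_i=\Theta(\min(1,t_iq_i))$, and the first claim follows.

\emph{Idleness.} Serving $x$ units of work at rate $b$ creates idleness $\kappa x$. Hence $E[J]\le\kappa\sum_i\mu_ix_i$, and
\[
I(t_{i+1}\wedge\theta)\le\kappa\sum_{l\le i}\sqrt{t_l}\le2\kappa\sqrt{t_i}.
\]

\emph{The first term of $G$.} An $i$-marked job arrives by time $2t_i$, and $X\le3\sqrt{t_i}/a$ just afterwards. Since $W=X+I$, the busy period ends by $t_{i+1}$ if $X$ then falls by $(3/a+2\kappa)\sqrt{t_i}$ within time $(\Lambda-2)t_i$. Apply Lemma~\ref{lem:passage} to an M/G/1 with this much initial work. By the choice of $\Lambda$, the fall has conditional probability at least $1/2$.

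A marked job is served only while it is the oldest, because older marked jobs have stopped being parked before it arrives. So if $\theta\le t_{i+1}$, the last $x_i$ units of the $i$-marked job are all served at rate $b$. They contribute $\kappa x_i^2/2$ to $\int(1-B)W_F\,du$. Therefore
\[
E\int_0^\theta(1-B)W_F\,du\ge\frac\kappa4\sum_i\mu_ix_i^2 .
\]

\emph{The second term of $G$.} Three kinds of jobs contribute to $\int_0^\theta W_F\,du$. A parked $i$-marked job contributes at most $x_it_{i+1}$. A job $j$ in service at rate 1 contributes at most $S_j^2/2$ in total. A second-oldest job $j'$, waiting while the oldest job $j$ is served, contributes at most $S_jS_{j'}\le(S_j^2+S_{j'}^2)/2$.

Each job is the younger member of at most one such pair. It is the older member of at most two, one before it is parked and one after. So the last two kinds contribute at most $2\sum_jS_j^2$. By \eqref{eq:admissible},
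\[
\eps E\int_0^\theta W_F\,du\le2s_2\eps\nu+\eps\Lambda\sum_i\mu_ix_it_i\le2s_2\eps\nu+\frac\kappa8\sum_i\mu_ix_i^2 .
\]
Now apply Lemma~\ref{lem:formula} and \eqref{eq:nu}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:additive}(a)]
Suppose that \eqref{eq:crit} fails. Let $x_i=\inf\{x:\Fb(x)\le2/t_i\}$. Then $x_i\to\infty$ and $P(S\ge x_i)\ge2/t_i$. Since $y^2P(S\ge y)\to0$, we have $x_i=o(\sqrt{t_i})$ and $\Fb(\sqrt{t_i})=o(1/t_i)$. So $t_iq_i\ge1$ for large $i$. Moreover,
\[
\int_{x_i}^{x_{i+1}}y\sqrt{\Fb(y)}\,dy\le x_{i+1}^2t_i^{-1/2},\qquad\text{so}\qquad\sum_ix_i^2t_i^{-1/2}=\infty .
\]
Take $\cI=\{i_0,\dots,i_1\}$ with $i_0$ large. Then \eqref{eq:admissible} holds for all small $\eps$, and $\mu_i\ge ct_i^{-1/2}$. Since $\sum\mu_ix_i\le\sum\mu_ix_i^2/x_{i_0}$, Lemma~\ref{lem:positive} gives
\[
\liminf_{\rho\to1}\Dup(\rho)\ge c\min\Big\{\sum_{i=i_0}^{i_1}x_i^2t_i^{-1/2},\ x_{i_0}\Big\}-2s_2 .
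\]
Let $i_1\to\infty$, and then $i_0\to\infty$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:power}]
The M/G/1/FCFS is in the class, so $\Dup\ge E[S]$. This settles $\alpha>4$.

For $2<\alpha\le4$, take
\[
x_i=\max\big\{t_i^{1/\alpha},\ 8\Lambda\eps t_i/\kappa\big\},\qquad\cI=\{i:1/\omega\le t_i\le\omega/\eps^2\}.
\]
For a small fixed $\omega>0$, the ratio $x_i/\sqrt{t_i}$ is uniformly small on $\cI$. Hence \eqref{eq:admissible} holds, $q_i=\Theta(x_i^{-\alpha})$, and $t_iq_i=O(1)$. Thus $\mu_i=\Theta(\sqrt{t_i}\,x_i^{-\alpha})$, and
\[
\sum_{i\in\cI}\mu_ix_i\le C\sum_{i\ge1}t_i^{1/\alpha-1/2}\le C .
\]
Lemma~\ref{lem:positive} now gives
\[
\Dup\ge c\sum_{i\in\cI}\min\big\{t_i^{2/\alpha-1/2},\ \eps^{2-\alpha}t_i^{5/2-\alpha}\big\}-2s_2 .
\]
The first expression is the smaller one up to $t_*=\eps^{-\alpha/(\alpha-1)}$, and $t_*=o(\eps^{-2})$. We read off the four cases.
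\begin{itemize}
\item If $\alpha<5/2$, the last term has order $\eps^{-(3-\alpha)}$.
\item If $\alpha=5/2$, each of the $\Theta(\log(1/\eps))$ terms with $t_i\ge t_*$ equals $\eps^{-1/2}$.
\item If $5/2<\alpha<4$, the term with $t_i$ nearest $t_*$ has order $\eps^{-(4-\alpha)/(2\alpha-2)}$.
\item If $\alpha=4$, each of the $\Theta(\log(1/\eps))$ terms with $t_i\le t_*$ equals 1.
\end{itemize}
These match the upper bounds of Section~\ref{sec:combine}.
\end{proof}

\section{Conclusion}

For a fixed front size and minimum rate, WCFS policies share the heavy-traffic limit of the M/G/1/FCFS under every size distribution with finite mean. Beyond the second moment, the tail affects only the next term. Across the class, that term is bounded above exactly when $\int y\sqrt{\Fb(y)}\,dy$ is finite, and for power tails its extreme orders are given by Theorem~\ref{thm:power}.

Three questions remain open. The constant in Lemma~\ref{lem:idle} grows very quickly with $n$, and we do not know the true dependence of the gap on $n$. Our positive-gap policies use memory and depend on the load, so a fixed memoryless policy might obey a smaller upper bound. Finally, Theorems~\ref{thm:additive} and~\ref{thm:power} describe the extremes of the class. They bound the gap of ServerFilling but do not determine it.

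\end{document}
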